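\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\poly}{\operatorname{poly}(n)}
\newcommand{\id}{\mathbf{1}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
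\newcommand{\Ecl}{E_{\rm cl}}

\begin{document}
\title{\textbf{Soft Covering Against Detectors with Limited Access:\\
Sharp Quantum and Classical Query Thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a discrete memoryless channel (DMC) driven by a random
fixed-composition codebook of rate $R<I(X;Y)$ can be told apart from i.i.d.\
noise with exponentially small false-alarm (FA) and missed-detection (MD)
probabilities. The test recently analyzed by Merhav does so by reading all $n$
output symbols. We determine how far the number of readings can be reduced.
The detector knows the codebook, has unlimited computing power, and makes
$\delta n$ adaptive queries to the output. For quantum queries, we find a
single-letter critical rate $I_\delta$ for every DMC. It is a Holevo
information maximized over an explicit convex set of matrices. For
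$R<I_\delta$, both error probabilities can decay exponentially. For
$R>I_\delta$, all but a doubly exponentially small fraction of the codebooks
achieve soft covering against all such detectors simultaneously, and a positive
FA exponent forces the MD probability to one. The same rate is the threshold
for decoding a random code. For binary outputs, $I_\delta$ has a closed form
and is of order $\delta\ln(1/\delta)$ for small $\delta$. For classical
queries, we find the exact optimal FA exponent under vanishing MD probability,
with a strong converse. It is positive if and only if $R<\delta I(X;Y)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

According to the soft covering lemma \cite{Wyner,HV}, a random codebook of rate
above $I(X;Y)$ produces nearly the same channel output distribution as the
ensemble from which it was drawn. Merhav \cite{M1} recast this statement as a
Neyman--Pearson problem, in which an observer who knows the codebook decides
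whether $y^n$ is a noisy codeword or an i.i.d.\ sequence. He found the FA and
MD exponents of the likelihood ratio test. They can both be positive when
$R<I(X;Y)$, and this \emph{tradeoff zone} closes at $R=I(X;Y)$.

No other test has a better tradeoff for the same codebook. What can be improved
is the amount of access to $y^n$, since the likelihood ratio test reads every
symbol. In this paper we ask how many queries to $y^n$ are needed to keep the
tradeoff zone open. A query names a position $i$ and returns $y_i$. The
detector may make $\delta n$ queries, chosen adaptively and with full knowledge
of the codebook. We treat ordinary queries, and also quantum queries, which may
name a superposition of positions. The channel and its output are classical in
both cases.

With ordinary queries, the zone closes at $R=\delta I(X;Y)$. Adaptivity does
not move this rate, but it can increase the FA exponent below it, and we find
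the best exponent under vanishing MD probability.

Our main result concerns quantum queries. For every DMC, the zone closes at a
rate $I_\delta$ that has a single-letter formula. For example, take the binary
symmetric channel (BSC) with crossover probability $p$, a uniform input and
$\delta\le\frac12$. Then
\begin{equation}
I_\delta=h_{\rm b}(\delta)-
h_{\rm b}\!\left(\frac{1-\sqrt{1-16p(1-p)\delta(1-\delta)}}{2}\right),
\label{eq:bsc}
\end{equation}
where $h_{\rm b}$ is the binary entropy function.

The difficult part is the lower bound on the number of queries, because the
detector is designed after the codebook is drawn. One cannot simply bound the
information obtained per query: some structured codes of rate above $I_\delta$
\emph{can} be decoded with $\delta n$ quantum queries
(Proposition~\ref{prop:structured}). The proof has to show that a random
codebook offers no such shortcut to any quantum algorithm.

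We now turn to earlier work. Weinberger and Merhav \cite{WM} derived random
coding exponents for joint detection and decoding. Merhav \cite{M2} showed that
the exponents of \cite{M1} hold for typical codebooks, and found the critical
rate of a mismatched test. These papers assume full access to $y^n$. Cuff
\cite{Cuff} proved that soft covering fails with doubly exponentially small
probability, which permits a union bound over exponentially many observation
channels. Our classical converse uses this idea. It does not apply directly to
quantum detectors, which form a continuum of exponentially large dimension.

The closest results in quantum query complexity concern noiseless inputs. Van
Dam \cite{vD} showed that $n/2+O(\sqrt n)$ quantum queries recover $n$ bits.
Ambainis, Ba\v{c}kurs, Smotrovs and de Wolf \cite{ABSW} proved that almost all
Boolean functions need $n/2-o(n)$ queries. Ambainis \emph{et al.}\ \cite{AIN}
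determined, up to constant factors, the number of queries needed to decide
membership in a random set of $M$ binary strings. The Holevo information also
governs the quantum decoding problem of Chailloux and Tillich \cite{CT}, but
there the decoder is handed a fixed state and makes no queries.

The present paper goes beyond these works in three ways.
\begin{enumerate}
\item \emph{Exact constant, with noise.} We obtain the leading constant of the
quantum query complexity of detecting, and of decoding, a random code over an
arbitrary DMC. We know of no earlier result of this kind for a noisy channel.
\item \emph{All detectors at once.} Above the threshold, a typical codebook
defeats every adaptive quantum detector, whatever the size of its memory.
\item \emph{Method.} We truncate a likelihood-ratio operator. The truncation
error is too large in norm for matrix concentration to apply, but its
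commutator with a query is not. This lets us pass from the ensemble to the
actual codebook one query at a time.
\end{enumerate}

Several ingredients are borrowed. The constraint in the formula for $I_\delta$
is the adversary bound of Belovs and Yolcu \cite{BY} for a single symbol, and
our detector uses their catalyst construction. The objective function, and the
combination of truncation with operator concentration, come from measurement
compression \cite{Winter,BRW}. We also use Young diagrams in place of types, as
in Hayashi's universal decoder \cite{Hayashi}, an exponential potential as in
the multiplicative adversary method \cite{Spalek}, a de Finetti reduction
\cite{CKR,DSW}, and the hybrid argument \cite{BBBV}.

Section~\ref{sec:notation} defines the model and lists the results that we
quote. Section~\ref{sec:main} states the two theorems, which are proved in the
appendix. Section~\ref{sec:phase} derives their consequences, and
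Section~\ref{sec:numerics} evaluates them for the Z-channel.
Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Notation Conventions and Basic Background}
\label{sec:notation}

Let $W:\calX\to\calY$ be a DMC with finite alphabets, and let $q=|\calY|$. Fix
an input distribution $P_X$ with positive rational entries, and let $P_Y$ be
the output marginal. We assume that $P_Y$ has full support and that
$I=I(X;Y)>0$. The block length $n$ is such that all $n_a=nP_X(a)$ are integers.
Letters are denoted by $a\in\calX$ and $b\in\calY$, and sequences of length $n$
by $x$ and $y$. Logarithms are natural, $H$ is the Shannon entropy, and $S$ is
the von Neumann entropy. The norm of a matrix is its operator norm, and
$\spec$ lists its eigenvalues in decreasing order. We write
$D(p\|t)=\sum_jp_j\ln(p_j/t_j)$ even when $t\ge0$ is not normalized.

The codebook $\calC=\{x(m)\}_{m=1}^M$, $M=\lceil e^{nR}\rceil$, consists of
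independent uniform draws from the type class $\calT(P_X)$. Expectation over
one such draw is denoted by $\E_x$. The hypotheses are
\[
\calH_0:\ y\sim P_Y^{\otimes n},\qquad
\calH_1:\ y\sim P_{Y^n|\calC}=\frac1M\sum_{m=1}^MW^n(\cdot|x(m)).
\]
Let $\kappa_n=(n+1)^{|\calX|}$. The uniform distribution on $\calT(P_X)$ is
pointwise at most $\kappa_nP_X^{\otimes n}$. Hence the output distribution of
the ensemble satisfies
\begin{equation}
\bar P(y):=\E_xW^n(y|x)\le\kappa_nP_Y^{\otimes n}(y).
\label{eq:kappa}
\end{equation}

A \emph{classical $\delta$-detector} is a randomized decision tree that reads
at most $\delta n$ symbols of $y$. To define a \emph{quantum
$\delta$-detector}, identify $\calY$ with a set of binary strings of a fixed
length. Let $\sZ$ be a register that holds such strings, and let
$\sO_b\ket z=\ket{z\oplus b}$. A query is the standard unitary
\[
\ket i\ket z\mapsto\ket i\,\sO_{y_i}\ket z\quad(1\le i\le n),\qquad
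\ket0\ket z\mapsto\ket0\ket z .
\]
The detector has the index register, the register $\sZ$, and a workspace of any
finite dimension. It applies at most $\delta n$ queries, separated by unitaries
that do not depend on $y$, and ends with a projective measurement. This model
includes random choices, intermediate measurements and general final
measurements. A \emph{quantum $\delta$-decoder} is defined in the same way, but
it outputs a message. All detectors and decoders may depend on $\calC$.

If $\phi(y)$ is the probability that a detector decides $\calH_1$ on input $y$,
then its FA and MD probabilities for the given codebook are
\[
\alpha=\sum_yP_Y^{\otimes n}(y)\phi(y),\qquad
\beta=1-\sum_yP_{Y^n|\calC}(y)\phi(y).
\]

The symbol $c$ denotes a positive constant, which may change from line to line,
and $\poly$ denotes a polynomially bounded factor. Neither depends on the
codebook or the detector. Asymptotic statements hold for all large $n$. An
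event has \emph{overwhelming probability} if its probability is at least
$1-\exp\{-e^{cn}\}$.

We use the following known results.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item\label{T1} \textbf{Matrix Chernoff bound} \cite{AW},
\cite[Theorem~1.1]{Tropp}. Let $A_1,\dots,A_M$ be i.i.d.\ $d\times d$ matrices
with $0\le A_m\le K\id$ and $\E A_m=\id$. For $0<\eta\le1$, the inequality
$\frac1M\sum_mA_m\le(1+\eta)\id$ fails with probability at most
$d\exp\{-M\eta^2/(3K)\}$.

\item\label{T2} \textbf{Quantum method of types} \cite[Chapters~5--6]{Harrow}.
The space $(\mathbb C^q)^{\otimes n}$ has orthogonal projectors $\Pi_\lambda$
that sum to $\id$, indexed by the $\poly$ partitions $\lambda$ of $n$ into at
most $q$ parts. Each $\Pi_\lambda$ is a linear combination of permutations of
the factors. It commutes with all such permutations and with every
$\nu^{\otimes n}$. Its range is a sum of $\poly$ copies of one irreducible
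representation of the symmetric group, whose dimension $f_\lambda$ satisfies
\[
e^{nH(\lambda/n)}/\poly\le f_\lambda\le e^{nH(\lambda/n)} .
\]
For every matrix $\nu\ge0$,
$\Tr\Pi_\lambda\nu^{\otimes n}\le\poly\,e^{-nD(\lambda/n\|\spec\nu)}$.

\item\label{T3} \textbf{Quantum Chernoff inequality} \cite{Aud}. Let $A,B\ge0$,
and let $\Pi$ project on the eigenvectors of $A-B$ with positive eigenvalues.
Then $\Tr A(\id-\Pi)+\Tr B\Pi\le\Tr A^{1-s}B^s$ for $0<s<1$.

\item\label{T4} \textbf{Hayashi--Nagaoka inequality} \cite{HN}. If
$0\le\Pi\le\id$ and $B\ge0$, then
$\id-(\Pi+B)^{-1/2}\Pi(\Pi+B)^{-1/2}\le2(\id-\Pi)+4B$, with inverses taken on
the support.
\end{enumerate}

\section{Main Results}
\label{sec:main}

On $\mathbb C^{\calY}$, define
\[
\ket{\psi_0}=\sum_b\sqrt{P_Y(b)}\,\ket b,\qquad \sigma_0=\proj{\psi_0},\qquad
G_a=\sum_b\sqrt{\frac{W(b|a)}{P_Y(b)}}\,\proj b .
\]
Let $\sO=\sum_b\proj b\otimes\sO_b$, and let
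\begin{equation}
\calL_\delta=\bigl\{\sigma_0+\Tr_{\sZ}(\sO\omega\sO^\dagger-\omega):\
\omega\ge0,\ \Tr\omega\le\delta\bigr\},\qquad
\calK_\delta=\{\sigma\in\calL_\delta:\ \sigma\ge0\},
\label{eq:K}
\end{equation}
where $\omega$ acts on $\mathbb C^\calY\otimes\sZ$. Both sets are compact and
convex, and all their members have diagonal $P_Y$. Thus, for
$\sigma\in\calK_\delta$, both $\sigma$ and $G_a\sigma G_a$ are density
matrices. Define
\begin{equation}
I_\delta=\max_{\sigma\in\calK_\delta}\chi(\sigma),\qquad
\chi(\sigma)=S(\sigma)-\sum_aP_X(a)S(G_a\sigma G_a).
\label{eq:Idelta}
\end{equation}

To interpret $\chi$, choose unit vectors $\varphi_b$ with
\begin{equation}
\sigma(b,b')=\sqrt{P_Y(b)P_Y(b')}\,\langle\varphi_{b'}|\varphi_b\rangle .
\label{eq:gram}
\end{equation}
The state $\sum_bW(b|a)\proj{\varphi_b}$ has the same nonzero eigenvalues as
$G_a\sigma G_a$, and its average over $P_X$ has those of $\sigma$. So
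$\chi(\sigma)$ is the Holevo information of the cascade $X\to Y\to\varphi_Y$.
The constraint $\sigma\in\calK_\delta$ says that $\varphi_Y$ can be prepared at
an average cost of $\delta$ queries.

\begin{theorem}[Quantum queries]\label{thm:quantum}
Let $0<\delta\le1$ and $R>0$.
\begin{enumerate}[label=(\alph*)]
\item If $R<I_\delta$, then every codebook of $M$ words from $\calT(P_X)$ has a
quantum $\delta$-detector with $\alpha\le e^{-cn}$ and $\beta\le e^{-cn}$.
There are also quantum $\delta$-decoders whose error probability, averaged over
messages and codebooks, is at most $e^{-cn}$.
\item If $R>I_\delta$, then the following holds with overwhelming probability
over $\calC$. Every quantum $\delta$-detector satisfies
\begin{equation}
\Bigl|\sum_y\bigl[P_{Y^n|\calC}(y)-\bar P(y)\bigr]\phi(y)\Bigr|\le e^{-cn},
\label{eq:cover}
\end{equation}
and therefore
\begin{equation}
1-\beta\le\kappa_n\alpha+e^{-cn}.
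\label{eq:qconverse}
\end{equation}
Moreover, every quantum $\delta$-decoder recovers a uniformly chosen message
with probability at most $e^{-cn}$.
\end{enumerate}
\end{theorem}

For classical queries, let $d(a)=D(W(\cdot|a)\|P_Y)$, so that
$\sum_aP_X(a)d(a)=I$. For $0\le t\le\delta$, define the continuous function
\[
e_\delta(t)=\max\Bigl\{\sum_au_ad(a):\ 0\le u_a\le(1-t)P_X(a),\
\sum_au_a\le\delta-t\Bigr\},
\]
and put $\Ecl(\delta,R)=e_\delta(\min\{R/I,\delta\})$.

\begin{theorem}[Classical queries]\label{thm:classical}
Let $0<\delta\le1$, $R>0$ and $\epsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item If $R<\delta I$, there are classical $\delta$-detectors with
$\alpha\le e^{-n[\Ecl(\delta,R)-\epsilon]}$ for every codebook, and with
$\E_\calC\beta\le e^{-cn}$.
\item With overwhelming probability over $\calC$, every classical
$\delta$-detector satisfies
\begin{equation}
1-\beta\le e^{n[\Ecl(\delta,R)+\epsilon]}\alpha+e^{-cn}.
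\label{eq:cconverse}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $\kappa_n$ in \eqref{eq:qconverse} is due to the fixed composition,
and it cannot be replaced by a constant in general. For a noiseless channel,
the test that checks whether $y\in\calT(P_X)$ has $\beta=0$ and a polynomially
small $\alpha$ at every rate.
\end{remark}

\begin{remark}
The optimal classical detector has two phases. It first reads about $nR/I$
symbols to find a candidate codeword. It then verifies the candidate at the
unread positions $i$ where $d(x_i)$ is largest. For $\delta=1$ and $R<I$ we get
$\Ecl=I-R$, which is the FA exponent of \cite{M1} at the threshold where the MD
exponent reaches zero.
\end{remark}

\section{Properties and Phase Structure}
\label{sec:phase}

Say that the tradeoff zone is \emph{open} for a class of detectors if some
sequence of detectors in that class makes both $\E_\calC\alpha$ and
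$\E_\calC\beta$ decay exponentially.

\begin{corollary}[The tradeoff zone]
For quantum $\delta$-detectors, the zone is open if $0<R<I_\delta$ and closed
if $R>I_\delta$. For classical $\delta$-detectors and $R>0$, it is open if and
only if $R<\delta I$. Moreover, $\delta I\le I_\delta\le I$.
\end{corollary}

\begin{proof}
For $R<\delta I$, the choice $u_a=(\delta-R/I)P_X(a)$ gives
$\Ecl\ge\delta I-R>0$. For $R\ge\delta I$, we have $\Ecl=e_\delta(\delta)=0$.
The claims about the zone now follow from the direct parts, and from averaging
\eqref{eq:qconverse} and \eqref{eq:cconverse} over $\calC$.

Data processing gives $I_\delta\le I$. The choice
$\omega=\delta\sigma_0\otimes\proj0$ corresponds to
$\varphi_b=\sqrt{1-\delta}\,\ket\perp+\sqrt\delta\,\ket b$, where $\ket\perp$
is an extra basis vector. Measuring this state reveals $b$ with probability
$\delta$ and erases it otherwise. Hence $I_\delta\ge\delta I$.
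\end{proof}

\subsection{Binary outputs}

\begin{proposition}\label{prop:binary}
Let $\calY=\{0,1\}$, $\pi=P_Y(1)$, $\delta_0=\sqrt{\pi(1-\pi)}$ and
$g=\max\{0,1-\delta/\delta_0\}$. Then
\begin{equation}
I_\delta=h_g(\pi)-\sum_aP_X(a)h_g(W(1|a)),\quad
h_g(u)=h_{\rm b}\!\left(\frac{1-\sqrt{1-4u(1-u)(1-g^2)}}2\right).
\label{eq:binary}
\end{equation}
In particular, $I_\delta=I$ for $\delta\ge\delta_0$, and as $\delta\to0$,
\[
I_\delta=(1+o(1))\,\frac{2\operatorname{Var}[W(1|X)]}{\delta_0}\,
\delta\ln\frac1\delta .
\]
\end{proposition}

\begin{proof}
Let $\ket\pm=(\ket0\pm\ket1)/\sqrt2$ and $Z=\operatorname{diag}(1,-1)$. Then
$\sO=\id\otimes\proj++Z\otimes\proj-$, so
$\Tr_\sZ(\sO\omega\sO^\dagger-\omega)=Z\omega_-Z-\omega_-$, where
$\omega_-=\langle-|\omega|-\rangle$ is an arbitrary positive semidefinite
matrix of trace at most $\delta$. The off-diagonal entry $-2\omega_-(0,1)$
ranges over the disc of radius $\delta$. The smallest feasible overlap
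$|\langle\varphi_0|\varphi_1\rangle|$ is therefore $g$.

A pair of vectors with overlap $g$ is, up to phases and an isometry, the tensor
product of a pair with any overlap $g'\in(g,1]$ and a pair with overlap $g/g'$.
By data processing, the smallest overlap maximizes $\chi$. A mixture of the two
vectors with weights $1-u$ and $u$ has determinant $u(1-u)(1-g^2)$, and hence
entropy $h_g(u)$. This proves \eqref{eq:binary}.

As $\delta\to0$, $h_g(u)=2u(1-u)(\delta/\delta_0)\ln(1/\delta)+O(\delta)$,
which gives the last claim.
\end{proof}

Equation \eqref{eq:bsc} is a special case. The proposition also shows that the
ratio between the quantum and classical critical rates is unbounded as
$\delta\to0$.

\subsection{Structured codes can beat the threshold}

\begin{proposition}\label{prop:structured}
Consider the BSC with $p=(1-\theta)/2$ and a uniform input. For every small
enough $\theta>0$, there are $\delta\in(0,\frac12)$ and a sequence of codes in
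$\calT(P_X)$, of a fixed rate $R>I_\delta$, that quantum $\delta$-decoders
decode with vanishing error probability.
\end{proposition}

\begin{proof}
Repeat each bit of a balanced outer code $\lceil K/\theta^2\rceil$ times, where
$K$ is a large absolute constant. With probability at least $0.99$, a fraction
of at least $\frac12+\frac\theta4$ of a received block equals the transmitted
bit. Amplitude estimation \cite[Theorem~12]{BHMT} finds the fraction of ones in
a block to within $\theta/8$, with probability above $0.81$, using
$O(1/\theta)$ queries. This creates a memoryless outer channel with error
probability at most $0.2$, so the outer rate can be an absolute constant. Thus
$R=\Theta(\theta^2)$, and $\delta=\Theta(\theta)$ suffices.

By \eqref{eq:bsc}, $I_\delta=h_{\rm b}(\delta)-h_{\rm b}(\delta_1)$, where
$\delta_1\le\frac12$ solves
$\delta_1(1-\delta_1)=(1-\theta^2)\delta(1-\delta)$. Hence
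$\delta-\delta_1=O(\theta^2\delta)$ and $I_\delta=O(\theta^3\ln(1/\theta))$,
which is less than $R$ for small $\theta$.
\end{proof}

\section{Numerical Illustration: Z-Channel}
\label{sec:numerics}

We use the example of \cite{M1}, in which $W(0|0)=1$, $W(0|1)=0.45$ and the
input is uniform. Here $I\approx0.244$ nats, $\pi=0.275$ and
$\delta_0\approx0.447$. Proposition~\ref{prop:binary} gives the following
critical rates, in nats.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Queries per symbol, $\delta$ & 0.05 & 0.10 & 0.20 & 0.30 & 0.45\\
\midrule
Classical, $\delta I$ & 0.012 & 0.024 & 0.049 & 0.073 & 0.110\\
Quantum, $I_\delta$ & 0.074 & 0.121 & 0.186 & 0.224 & 0.244\\
\bottomrule
\end{tabular}
\end{center}

At $R=0.12$, for instance, $0.1n$ quantum queries keep the zone open, whereas a
classical detector needs more than $0.49n$.

For this channel, $d(0)\approx0.322$ and $d(1)\approx0.167$, so the classical
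detector verifies its candidate first at the positions where the candidate is
zero. At $R=0.05$ and $\delta=0.5$, this gives $\Ecl\approx0.095$. Verifying at
positions chosen without regard to the candidate gives only
$\delta I-R\approx0.072$.

\section{Conclusion and Outlook}
\label{sec:conclusion}

For random fixed-composition codes over a DMC, a budget of $\delta n$ queries
moves the critical rate of \cite{M1} from $I(X;Y)$ to $\delta I(X;Y)$ for
classical queries, and to $I_\delta$ for quantum queries. In the quantum case,
the threshold is attained by queries that do not depend on the codebook, which
is used only in the final measurement.

Three questions are not settled here.
\begin{enumerate}
\item \emph{Exponents inside the zone.} For quantum queries we show that both
exponents can be positive, but we do not find their optimal values. For
classical queries we find only the endpoint of the tradeoff curve.
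\item \emph{The critical rate.} Theorem~\ref{thm:quantum} does not cover
$R=I_\delta$.
\item \emph{Optimal codes.} Proposition~\ref{prop:structured} raises the
question of the largest rate that any code can attain with $\delta n$ quantum
queries.
\end{enumerate}

\section*{Appendix -- Proofs of the Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{The quantum converse: Theorem~\ref{thm:quantum}(b)}
\label{app:converse}

We keep $y$ in an auxiliary register $\sY=(\mathbb C^\calY)^{\otimes n}$. A
query is then the fixed unitary
\[
U=\proj0\otimes\id+\sum_{i=1}^n\proj i\otimes\sO^{(i)},
\]
where $\sO^{(i)}$ acts on the $i$th factor of $\sY$ and on $\sZ$. Call a vector
\emph{reachable} if it can be obtained from $\psi_0^{\otimes n}\otimes\xi$,
where $\xi$ is a unit vector of the detector's registers, by at most $\delta n$
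applications of $U$ and any unitaries that do not act on $\sY$. This notion
does not involve the codebook.

If $\xi_y$ is the state of a detector at some stage on input $y$, then
$\Psi=\sum_y\sqrt{P_Y^{\otimes n}(y)}\,\ket y\otimes\xi_y$ is reachable. Let
$G_x=G_{x_1}\otimes\cdots\otimes G_{x_n}$, acting on $\sY$. For every projector
$\Lambda$ on the detector's registers,
\begin{equation}
\|\Lambda G_x\Psi\|^2=\sum_yW^n(y|x)\,\|\Lambda\xi_y\|^2 .
\label{eq:tilt}
\end{equation}
Since $G_x$ is diagonal in $y$, it commutes with $U$.

For a family of vectors $\{v_x\}$, define the ensemble and codebook seminorms
\[
\|v_x\|_{\E}=\bigl(\E_x\|v_x\|^2\bigr)^{1/2},\qquad
\|v_x\|_\calC=\Bigl(\frac1M\sum_m\|v_{x(m)}\|^2\Bigr)^{1/2}.
\]
The next lemma is proved in Section~\ref{app:truncation}.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $r>I_\delta$. There are operators $F_x$ on $\sY$, $x\in\calT(P_X)$, with
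$\|F_x\|^2\le e^{nr}$, such that $\Delta_x=G_x-F_x$ satisfies
$\|\Delta_x\Psi\|_\E\le\epsilon_0:=e^{-cn}$ for every reachable $\Psi$.
\end{lemma}

Fix $r\in(I_\delta,R)$. Our task is to replace $\|\cdot\|_\E$ by
$\|\cdot\|_\calC$ in the lemma, for all reachable vectors at once.

\emph{Step 1: concentration.} Let $\eta=e^{-n(R-r)/4}$. Suppose that
$0\le A_x\le4e^{nr}\id$ are matrices of dimension $e^{O(n)}$ that do not depend
on $\calC$, and let $\bar A=\E_xA_x$. The matrices
$(\bar A+\eta\id)^{-1/2}(A_x+\eta\id)(\bar A+\eta\id)^{-1/2}$ have mean $\id$
and norm at most $5e^{nr}/\eta$. By \ref{T1},
\begin{equation}
\frac1M\sum_mA_{x(m)}\le(1+\eta)\bar A+\eta^2\id,
\label{eq:conc}
\end{equation}
except with probability $e^{O(n)}\exp\{-e^{n(R-r)/4}/15\}$.

Put $C_x=UF_x-F_xU$. We apply \eqref{eq:conc} to three families: the matrices
$F_x^\dagger F_x$, the matrices $C_x^\dagger C_x$, and the scalars
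$\|\Delta_x\psi_0^{\otimes n}\|^2$. All three are bounded by $4e^{nr}$, the
last because $\|G_x\psi_0^{\otimes n}\|=1$. None of them involves the workspace
or the detector's unitaries. From now on, fix a codebook for which the three
inequalities hold. They remain true after tensoring with the identity on any
workspace.

\emph{Step 2: one query at a time.} Because $G_x$ commutes with $U$,
\begin{equation}
\Delta_xU\Psi=U\Delta_x\Psi+C_x\Psi .
\label{eq:comm}
\end{equation}
Suppose that both $\Psi$ and $U\Psi$ are reachable. We use \eqref{eq:comm}
twice. First, together with Lemma~\ref{lem:trunc}, it gives
\[
\|C_x\Psi\|_\E\le\|\Delta_xU\Psi\|_\E+\|\Delta_x\Psi\|_\E\le2\epsilon_0 .
\]
By \eqref{eq:conc}, it follows that
$\|C_x\Psi\|_\calC\le(8\epsilon_0^2+\eta^2)^{1/2}\le3\epsilon_0+\eta$. Second,
in the codebook seminorm, \eqref{eq:comm} now gives
\[
\|\Delta_xU\Psi\|_\calC\le\|\Delta_x\Psi\|_\calC+3\epsilon_0+\eta .
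\]
Unitaries that do not act on $\sY$ commute with $\Delta_x$, so they leave
$\|\Delta_x\Psi\|_\calC$ unchanged. For the initial vector, the scalar case of
\eqref{eq:conc} bounds this quantity by $2\epsilon_0+\eta$. By induction, every
reachable $\Psi$ satisfies
\begin{equation}
\|\Delta_x\Psi\|_\calC\le\epsilon_1:=(n+1)(3\epsilon_0+\eta).
\label{eq:transfer}
\end{equation}

\emph{Step 3: detection and decoding.} Let $\Psi$ be the final vector of a
detector, and let $\Lambda$ be its projector for deciding $\calH_1$. Denote by
$p_\calC$ and $\bar p$ the probabilities of this decision under
$P_{Y^n|\calC}$ and $\bar P$. The projector $\Lambda$ commutes with $F_x$. By
\eqref{eq:tilt}, \eqref{eq:transfer}, \eqref{eq:conc} and
Lemma~\ref{lem:trunc},
\begin{align*}
\sqrt{p_\calC}=\|\Lambda G_x\Psi\|_\calC
&\le\|F_x\Lambda\Psi\|_\calC+\epsilon_1\\
&\le\sqrt{1+\eta}\,\|F_x\Lambda\Psi\|_\E+\eta+\epsilon_1\\
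&\le\sqrt{1+\eta}\,\bigl(\sqrt{\bar p}+\epsilon_0\bigr)+\eta+\epsilon_1 .
\end{align*}
Hence $p_\calC\le\bar p+e^{-cn}$. The same argument for $\id-\Lambda$ completes
the proof of \eqref{eq:cover}. Then \eqref{eq:qconverse} follows from
\eqref{eq:kappa}.

A decoder ends with mutually orthogonal projectors
$\Lambda_1,\dots,\Lambda_M$. By \eqref{eq:tilt} and \eqref{eq:transfer}, the
square root of its success probability is at most
\[
\Bigl(\frac1M\sum_m\|F_{x(m)}\Lambda_m\Psi\|^2\Bigr)^{1/2}+\epsilon_1
\le e^{-n(R-r)/2}+\epsilon_1,
\]
since $\sum_m\|\Lambda_m\Psi\|^2\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}
\label{app:truncation}

Let $\mu=(\mu_a)_{a\in\calX}$, where $\mu_a$ is a partition of $n_a$ into at
most $q$ parts. Let $\Pi^x_\mu$ be the tensor product of the projectors
$\Pi_{\mu_a}$, where $\Pi_{\mu_a}$ acts on the positions $\{i:x_i=a\}$. By
\ref{T2}, $\Pi^x_\mu$ commutes with $G_x$ and with every $\Pi_\lambda$ on
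$\sY$. There are $\poly$ pairs $(\lambda,\mu)$. They play the role of joint
types, with empirical mutual information
\[
J(\lambda,\mu)=H(\lambda/n)-\sum_aP_X(a)H(\mu_a/n_a).
\]
Fix $r'\in(I_\delta,r)$ and define
\[
F_x=\sum_{J(\lambda,\mu)\le r'}G_x\Pi_\lambda\Pi^x_\mu,\qquad\text{so that}
\qquad\Delta_x=\sum_{J(\lambda,\mu)>r'}G_x\Pi_\lambda\Pi^x_\mu .
\]
For a fixed pair $(\lambda,\mu)$, put
\[
A_x=(G_x\Pi_\lambda\Pi^x_\mu)^\dagger(G_x\Pi_\lambda\Pi^x_\mu)
=\Pi_\lambda\Pi^x_\mu G_x^2\Pi_\lambda,\qquad\bar A=\E_xA_x .
\]
We have $0\le\Pi^x_\mu G_x^2\le G_x^2$, and $\E_xG_x^2\le\kappa_n\id$ by
\eqref{eq:kappa}. Therefore
\begin{equation}
\bar A\le\kappa_n\Pi_\lambda .
\label{eq:Abar}
\end{equation}
Permuting the entries of $x$ conjugates $A_x$ by the same permutation. Hence
$\bar A$ is permutation invariant, and $\Tr A_x$ does not depend on $x$.

\emph{Step 1: the norm of $F_x$.} By \eqref{eq:Abar} and \ref{T2},
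$\Tr A_x=\Tr\bar A\le\poly e^{nH(\lambda/n)}$. The matrix $A_x$ commutes with
the group of permutations that fix $x$. Its range lies in that of $\Pi^x_\mu$,
where every irreducible representation of this group has dimension
$\prod_af_{\mu_a}$. So every nonzero eigenvalue of $A_x$ has at least this
multiplicity, and
\[
\|A_x\|\le\frac{\Tr A_x}{\prod_af_{\mu_a}}\le\poly e^{nJ(\lambda,\mu)} .
\]
The triangle inequality gives $\|F_x\|^2\le\poly e^{nr'}\le e^{nr}$.

By the triangle inequality for $\|\cdot\|_\E$, it remains to prove that
\begin{equation}
\langle\Psi|\bar A|\Psi\rangle\le e^{-cn}
\label{eq:goal}
\end{equation}
uniformly over reachable $\Psi$ and pairs with $J(\lambda,\mu)>r'$. Fix such a
vector and such a pair.

\emph{Step 2: product states near $\calL_\delta$.} Let $\nu$ be a density
matrix on $\mathbb C^\calY$. By \eqref{eq:Abar},
$\Tr\bar A\nu^{\otimes n}\le\kappa_n\Tr\Pi_\lambda\nu^{\otimes n}$. Also,
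$\Pi_\lambda\nu^{\otimes n}\Pi_\lambda\le\nu^{\otimes n}$, because
$\Pi_\lambda$ commutes with $\nu^{\otimes n}$. Hence
\[
\Tr A_x\nu^{\otimes n}\le\Tr\Pi^x_\mu G_x^2\nu^{\otimes n}
=\prod_a\Tr\Pi_{\mu_a}(G_a\nu G_a)^{\otimes n_a}.
\]
Applying \ref{T2} to both bounds gives
$\Tr\bar A\nu^{\otimes n}\le\poly e^{-n\Theta}$, where, with $p=\lambda/n$ and
$p_a=\mu_a/n_a$,
\[
\Theta=\max\Bigl\{D(p\|\spec\nu),\
\sum_aP_X(a)D\bigl(p_a\|\spec(G_a\nu G_a)\bigr)\Bigr\}.
\]

Regard $\Theta$ as a function on the compact set of density matrices $\nu$ and
probability vectors $p,(p_a)$ with $H(p)-\sum_aP_X(a)H(p_a)\ge r'$. It is lower
semicontinuous. If $\nu\in\calK_\delta$, then all the spectra in its definition
are probability vectors. In that case, $\Theta\le0$ would force $p=\spec\nu$
and $p_a=\spec(G_a\nu G_a)$, and so $\chi(\nu)\ge r'>I_\delta$, which is
impossible.

It follows that there is a $\zeta\in(0,1]$, independent of $n$, such that
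$\Theta\ge\zeta$ whenever $\nu$ is within Hilbert--Schmidt distance $\zeta$ of
$\calL_\delta$. Indeed, a sequence of counterexamples with $\zeta\to0$ would
have a limit point with $\nu\in\calK_\delta$ and $\Theta\le0$. Call such
density matrices \emph{near}, and the others \emph{far}. We have shown that
\begin{equation}
\Tr\bar A\nu^{\otimes n}\le
\begin{cases}\poly e^{-n\zeta}&\text{if $\nu$ is near},\\
\kappa_n&\text{if $\nu$ is far}.\end{cases}
\label{eq:product}
\end{equation}

\emph{Step 3: separating $\Psi$ from far product states.} Let $\nu$ be far.
Since $\calL_\delta$ is compact and convex, there is a Hermitian $B$ with
$\|B\|\le1$ and $\Tr B\nu\ge h+\zeta$, where
$h=\max_{\sigma\in\calL_\delta}\Tr B\sigma$. We write $B$ also for
$B\otimes\id_\sZ$. Let $w$ be the largest eigenvalue of $\sO^\dagger B\sO-B$.
This matrix has trace zero, so $w\ge0$. By \eqref{eq:K},
\[
h=\Tr B\sigma_0+\delta w .
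\]

Let $B_n=\sum_iB^{(i)}$ act on $\sY$, and let $\Gamma=e^{sB_n/2}$, where
$0<s\le\frac12$. The operator $\Gamma U\Gamma^{-1}$ is a direct sum of an
identity and copies of $e^{sB/2}\sO e^{-sB/2}$. Expanding the exponentials,
\[
e^{-sB/2}\sO^\dagger e^{sB}\sO e^{-sB/2}
\le\id+s(\sO^\dagger B\sO-B)+3s^2\id,
\]
since the terms of higher order have norm at most $e^{2s}-1-2s\le3s^2$. Thus a
query multiplies $\|\Gamma\Psi\|^2$ by at most $e^{sw+3s^2}$. The detector's
other unitaries leave it unchanged. Its initial value is
$(\Tr\sigma_0e^{sB})^n\le\exp\{n(s\Tr B\sigma_0+s^2)\}$. As $\delta\le1$, we
conclude that
\[
\langle\Psi|e^{sB_n}|\Psi\rangle\le e^{n(sh+4s^2)} .
\]
Let $\Pi$ project on the eigenspaces of $B_n$ with eigenvalues at least
$n(h+\zeta/2)$. Markov's inequality with $s=\zeta/16$, and Hoeffding's
inequality, respectively give
\begin{equation}
\|\Pi\Psi\|^2\le e^{-n\zeta^2/64},\qquad
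\Tr(\id-\Pi)\nu^{\otimes n}\le e^{-n\zeta^2/8}.
\label{eq:separate}
\end{equation}

\emph{Step 4: reduction to product states.} Let $\varrho$ be the reduced state
of $\Psi$ on $\sY$, averaged over all permutations of the factors. The
averaging does not change the expectation of $\bar A$, or of any projector
$\Pi$ from Step~3, since these operators are permutation invariant. The
purification $\Phi=\sum_y\sqrt\varrho\,\ket y\otimes\ket y$ lies in the
symmetric subspace of $(\mathbb C^q\otimes\mathbb C^q)^{\otimes n}$. The
projector on this subspace is $N_n\int\proj u^{\otimes n}\,du$, where $du$ is
the uniform probability measure on unit vectors and $N_n\le(n+1)^{q^2}$ is the
dimension of the subspace. Applying this projector to $\Phi$, we obtain
\[
\langle\Psi|\bar A|\Psi\rangle^{1/2}=\|\bar A^{1/2}\Phi\|
\le N_n\sup_u\ |\langle u^{\otimes n}|\Phi\rangle|\cdot
\bigl(\Tr\bar A\nu_u^{\otimes n}\bigr)^{1/2},
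\]
where $\nu_u$ is the first marginal of $u$.

If $\nu_u$ is near, the first factor is at most one and the second is
exponentially small by \eqref{eq:product}. If $\nu_u$ is far, the second factor
is at most $\sqrt{\kappa_n}$, and \eqref{eq:separate} gives
\[
|\langle u^{\otimes n}|\Phi\rangle|
\le\|\Pi\Phi\|+\|(\id-\Pi)u^{\otimes n}\|\le2e^{-n\zeta^2/128}.
\]
This proves \eqref{eq:goal}, and with it the lemma. \qed

\subsection{The quantum detector: Theorem~\ref{thm:quantum}(a)}

If $\sigma\in\calK_\delta$ and $0<\epsilon<1$, then
$(1-\epsilon)\sigma+\epsilon\sigma_0\in\calK_{(1-\epsilon)\delta}$. By the
continuity of $\chi$, we may therefore fix $\delta'<\delta$ and
$\sigma\in\calK_{\delta'}$ with $\chi(\sigma)>R$.

\emph{Step 1: a procedure for one symbol.} This step adapts the construction of
\cite{BY}. Let $\omega$ represent $\sigma$ as in \eqref{eq:K}, with
$\Tr\omega\le\delta'$. Write a purification of $\omega$ as
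$\sum_b\sqrt{P_Y(b)}\,\ket b\otimes v_b$, where $v_b$ lies in $\sZ$ tensored
with an auxiliary space. Then $\sum_bP_Y(b)\|v_b\|^2\le\delta'$. By
\eqref{eq:K} and \eqref{eq:gram},
\[
\langle\varphi_{b'}|\varphi_b\rangle+\langle v_{b'}|v_b\rangle
=1+\langle\sO_{b'}v_{b'}|\sO_bv_b\rangle\qquad\text{for all }b,b'.
\]
Fix a unit vector $\xi$ in the space of the $\varphi_b$. Families with equal
Gram matrices are related by a unitary, so a single unitary $V$ maps
$\xi\oplus\sO_bv_b$ to $\varphi_b\oplus v_b$ for every $b$.

Let $\gamma=1+\max_b\|v_b\|^2$, and let $N$ be a large integer. First prepare
the unit vector
\[
\frac1{\sqrt{N+\gamma}}\Bigl(\underbrace{\xi\oplus\cdots\oplus\xi}_{N}
\oplus\,v_b\oplus\sqrt{\gamma-\|v_b\|^2}\Bigr).
\]
Only the last two summands depend on $b$, and their total weight is
$\gamma/(N+\gamma)$ for every $b$. So this takes two queries, made only in a
branch of that weight: write $b$ in a scratch register, prepare the two
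summands, and erase $b$.

Next, for $j=1,\dots,N$, apply a query to the summand $v_b$ alone, and then
apply $V$ to that summand and the $j$th copy of $\xi$. This restores $v_b$ and
turns the $j$th copy into $\varphi_b$. Call the final vector $\varphi'_b$. As
$N\to\infty$, the Gram matrix of the $\varphi'_b$ tends to that of the
$\varphi_b$.

The procedure has $N+2$ query rounds. In each round the query is made only in
one branch, which we call \emph{active} and mark by a flag qubit. Let $p_j(b)$
be the weight of this branch in round $j$, and let
$\bar p_j=\sum_bP_Y(b)p_j(b)$. Then
$\sum_j\bar p_j\le\delta'+2\gamma/(N+\gamma)$. Fix $N$ and $\eta>0$ such that
$\sum_j(\bar p_j+\eta)\le\delta$ and the Holevo information $\chi'$ of
$X\to Y\to\varphi'_Y$ exceeds $R$.

\emph{Step 2: sharing the queries.} Run this procedure for all $n$ positions in
parallel. In the ideal version, every active position is served in every round,
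and the result is $\bigotimes_i\varphi'_{y_i}$. The actual detector serves only
the first $k_j=\lfloor n(\bar p_j+\eta)\rfloor$ active positions in round $j$.
For $l=1,\dots,k_j$, it reversibly computes the $l$th active position (or $0$
if there is none), swaps that position's answer register into $\sZ$, queries,
swaps back, and erases the index. The flags do not change during a round, so
the erasure is possible. In total, at most $\delta n$ queries are used.

The two versions of round $j$ agree on the subspace with at most $k_j$ active
positions. Let $o_j(y)$ be the weight of the ideal state outside this subspace.
By telescoping, the two final vectors differ in norm by at most
$2\sum_j\sqrt{o_j(y)}$.

Now draw $y$ from $P_Y^{\otimes n}$, or from $W^n(\cdot|x)$ with
$x\in\calT(P_X)$. In either case, measuring the flags of the ideal state in
round $j$ would give independent bits with total mean $n\bar p_j$. By
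Hoeffding's inequality, $\E\,o_j(y)\le e^{-2n\eta^2}$. Hence the probability of
any measurement outcome differs between the two versions by at most
$4(N+2)e^{-n\eta^2}$. It suffices to analyze the ideal version.

\emph{Step 3: the measurement.} Put
$\rho_a=\sum_bW(b|a)\proj{\varphi'_b}$ and $\bar\rho=\sum_aP_X(a)\rho_a$. The
ideal state is $\bar\rho^{\otimes n}$ under $\calH_0$, and it is
$\rho_x=\bigotimes_i\rho_{x_i}$ when $x$ is sent. Fix $r\in(R,\chi')$, and let
$\Pi_x$ project on the positive part of $\rho_x-e^{nr}\bar\rho^{\otimes n}$.
Then $\Tr\bar\rho^{\otimes n}\Pi_x\le e^{-nr}$. By \ref{T3},
\[
\Tr\rho_x(\id-\Pi_x)\le
\exp\Bigl\{n\Bigl[sr+\sum_aP_X(a)\ln\Tr\rho_a^{1-s}\bar\rho^{\,s}\Bigr]\Bigr\}.
\]
The bracket tends to zero as $s\to0$, with slope $r-\chi'<0$. For a small fixed
$s$, the bound is therefore $e^{-cn}$.

Let $\Sigma=\sum_m\Pi_{x(m)}$ and $\theta=e^{-n(r-R)/2}$. Decide $\calH_1$
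according to the measurement operator $\Lambda=\Sigma(\Sigma+\theta\id)^{-1}$.
Since $\Lambda\le\Sigma/\theta$, we have $\alpha\le Me^{-nr}/\theta\le2\theta$.
The function $t\mapsto t/(t+\theta)$ is operator monotone, so
$\Lambda\ge\Pi_{x(m)}/(1+\theta)$ for every $m$. Hence
$\beta\le\theta+e^{-cn}$.

For decoding, use the operators $\Sigma^{-1/2}\Pi_{x(m)}\Sigma^{-1/2}$. By
\eqref{eq:kappa}, $\E_x\rho_x\le\kappa_n\bar\rho^{\otimes n}$. By \ref{T4} and
the independence of the codewords, the average error probability is at most
$2e^{-cn}+4\kappa_nMe^{-nr}$. \qed

\subsection{The classical exponent: Theorem~\ref{thm:classical}}

Write $\Ecl=\Ecl(\delta,R)$. A \emph{transcript} is a pair $v=(\calS,y_\calS)$,
consisting of a set of positions and the symbols found there. There are
$(q+1)^n$ transcripts. Define
\[
P_Y(v)=\prod_{i\in\calS}P_Y(y_i),\qquad
L_x(v)=\prod_{i\in\calS}\frac{W(y_i|x_i)}{P_Y(y_i)} .
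\]
As in \eqref{eq:kappa}, $\E_xL_x(v)\le\kappa_n$ for every $v$.

\emph{Direct part.} Choose $t\in(R/I,\delta)$ and $\eta\in(0,1)$ with
$(1-\eta)e_\delta(t)>\Ecl-\epsilon$. Let $(u_a)$ attain $e_\delta(t)$, and fix
$r\in(R,tI)$. The detector reads the first $\lfloor tn\rfloor$ symbols, which
form a transcript $v$, and selects the first codeword $\hat x$ with
$L_{\hat x}(v)\ge e^{nr}$. For each $a$, it then reads
$\lfloor n(1-\eta)u_a\rfloor$ new positions at which $\hat x_i=a$. These new
readings form a transcript $v'$. It decides $\calH_1$ if
$L_{\hat x}(v')\ge e^{n(\Ecl-\epsilon)}$. It decides $\calH_0$ otherwise, and
also if there is no candidate or there are too few positions.

Under $\calH_0$, $L_{\hat x}(v')$ has conditional mean one given $v$. Markov's
inequality gives the bound on $\alpha$.

Under $\calH_1$, consider the event that the transmitted word fails the first
test, or has too few unread positions with some letter. For an i.i.d.\ word,
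this event is exponentially unlikely by Hoeffding's inequality, and passing to
$\calT(P_X)$ costs a factor of $\kappa_n$. The probability that some other
codeword passes the first test is at most $M\kappa_ne^{-nr}$. Finally, if the
transmitted word is selected, then $\ln L_{\hat x}(v')$ is a sum of
conditionally independent bounded terms with mean $n(1-\eta)e_\delta(t)+O(1)$.
Another application of Hoeffding's inequality gives $\E_\calC\beta\le e^{-cn}$.

\emph{Converse part.} Inequality \eqref{eq:cconverse} is linear in
$(\alpha,\beta)$. We may thus assume that the detector is deterministic and
reads exactly $\lfloor\delta n\rfloor$ distinct positions. Choose
$0<t<\min\{R/I,\delta\}$ with $e_\delta(t)\le\Ecl+\epsilon/4$. Let
$k=\lfloor tn\rfloor$, and fix $r\in(tI,R)$.

For $|\calS|=k$, call $(x,v)$ \emph{typical} if the joint type of
$(x_\calS,y_\calS)$ is within $\eta$ of $P_X\otimes W$ in every entry. Let
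$T_x(v)=L_x(v)$ for typical pairs, and $T_x(v)=0$ otherwise. For small $\eta$,
$T_x(v)\le e^{nr}$, and so $\E_xT_x(v)^2\le\kappa_ne^{nr}$. Put
$\theta=e^{-n(R-r)/4}$ and $K=e^{n(R+\Ecl+\epsilon/2)}$. We claim that, with
overwhelming probability,
\begin{align}
\frac1M\sum_mT_{x(m)}(v)&\ge\E_xT_x(v)-\theta
&&\text{for all $v$ with }|\calS|=k,\label{eq:low}\\
\sum_mL_{x(m)}(v)\,1\{L_{x(m)}(v)\le K\}&\le Ke^{n\epsilon/2}
&&\text{for all }v.\label{eq:up}
\end{align}
For a given $v$, the lower-tail Bernstein inequality for nonnegative variables
shows that \eqref{eq:low} fails with probability at most
$\exp\{-M\theta^2/(2\kappa_ne^{nr})\}$. The left side of \eqref{eq:up}, divided
by $K$, is a sum of independent variables in $[0,1]$ with total mean at most
$M\kappa_n/K\le1$. Its exponential has mean at most $e^2$, so \eqref{eq:up}
fails with probability at most $\exp\{2-e^{n\epsilon/2}\}$. A union bound over
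$v$ proves the claim.

Fix such a codebook and any detector. Multiply \eqref{eq:low} by $P_Y(v)$ and
sum over the nodes of the tree at depth $k$, for which $\sum_vP_Y(v)=1$. The
left side becomes the probability, under $\calH_1$, that the transmitted word
is typical with the first $k$ readings. The right side becomes the same
probability for a word drawn from $\calT(P_X)$ independently of the tree, minus
$\theta$. For an i.i.d.\ word, the pairs $(x_i,y_i)$ at the positions read are
i.i.d.\ according to $P_X\otimes W$, whatever the tree. Thus the probability of
an atypical pair under $\calH_1$ is at most $\kappa_ne^{-cn}+\theta$.

Let $x$ be the transmitted word, and let $v=(\calS,y_\calS)$ be the final
transcript. On the typical event, the first $k$ readings use the letter $a$ at
$n[tP_X(a)+O(\eta)]$ positions, and leave $n[(1-t)P_X(a)+O(\eta)]$ such
positions unread. By the definition of $e_\delta$,
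\[
\sum_{i\in\calS}d(x_i)\le n[tI+e_\delta(t)+O(\eta)]
\le n[R+\Ecl+3\epsilon/8]
\]
for small $\eta$. Given $x$, the difference $\ln L_x(v)-\sum_{i\in\calS}d(x_i)$
evolves as a martingale with bounded increments as the symbols are read. By
Azuma's inequality, it exceeds $n\epsilon/8$ with probability at most
$e^{-cn}$. Hence $L_x(v)\le K$, except with probability $e^{-cn}$.

Finally, sum over the leaves $v$ at which the detector decides $\calH_1$. By
\eqref{eq:up},
\[
1-\beta\le e^{-cn}+\sum_vP_Y(v)\,\frac{Ke^{n\epsilon/2}}M
\le e^{-cn}+e^{n(\Ecl+\epsilon)}\alpha,
\]
which is \eqref{eq:cconverse}. \qed

\begin{thebibliography}{99}
\small
\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification
via quantum channels,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~48, 2002.
\bibitem{ABSW} A.~Ambainis, A.~Ba\v{c}kurs, J.~Smotrovs and R.~de Wolf,
``Optimal quantum query bounds for almost all Boolean functions,''
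\emph{Proc.\ STACS}, 2013.
\bibitem{AIN} A.~Ambainis, K.~Iwama, M.~Nakanishi, H.~Nishimura, R.~Raymond,
S.~Tani and S.~Yamashita, ``Average/worst-case gap of quantum query
complexities by on-set size,'' arXiv:0908.2468, 2009.
\bibitem{Aud} K.~M.~R.~Audenaert \emph{et al.}, ``Discriminating states: the
quantum Chernoff bound,'' \emph{Phys.\ Rev.\ Lett.}, vol.~98, 160501, 2007.
\bibitem{BY} A.~Belovs and D.~Yolcu, ``One-way ticket to Las Vegas and the
quantum adversary,'' arXiv:2301.02003, 2023.
\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani,
``Strengths and weaknesses of quantum computing,'' \emph{SIAM J.\ Comput.},
vol.~26, 1997.
\bibitem{BRW} M.~Berta, J.~M.~Renes and M.~M.~Wilde, ``Identifying the
information gain of a quantum measurement,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~60, 2014.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp, ``Quantum
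amplitude amplification and estimation,'' \emph{Contemp.\ Math.}, vol.~305,
2002.
\bibitem{CT} A.~Chailloux and J.-P.~Tillich, ``The quantum decoding problem,''
arXiv:2310.20651, 2023.
\bibitem{CKR} M.~Christandl, R.~K\"onig and R.~Renner, ``Postselection
technique for quantum channels with applications to quantum cryptography,''
\emph{Phys.\ Rev.\ Lett.}, vol.~102, 020504, 2009.
\bibitem{Cuff} P.~Cuff, ``Soft covering with high probability,''
\emph{Proc.\ ISIT}, 2016.
\bibitem{vD} W.~van Dam, ``Quantum oracle interrogation: getting all
information for almost half the price,'' \emph{Proc.\ FOCS}, 1998.
\bibitem{DSW} R.~Duan, S.~Severini and A.~Winter, ``On zero-error communication
via quantum channels in the presence of noiseless feedback,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~62, 2016.
\bibitem{HV} T.~S.~Han and S.~Verd\'u, ``Approximation theory of output
statistics,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, 1993.
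\bibitem{Harrow} A.~W.~Harrow, \emph{Applications of Coherent Classical
Communication and the Schur Transform to Quantum Information Theory}, Ph.D.\
thesis, MIT, 2005, arXiv:quant-ph/0512255.
\bibitem{Hayashi} M.~Hayashi, ``Universal coding for classical-quantum
channel,'' \emph{Commun.\ Math.\ Phys.}, vol.~289, 2009.
\bibitem{HN} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of
classical-quantum channels,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~49, 2003.
\bibitem{M1} N.~Merhav, ``Soft covering through the lens of hypothesis
testing,'' arXiv:2605.19573, 2026.
\bibitem{M2} N.~Merhav, ``Soft covering via hypothesis testing: typical-code
exponents and mismatched detection,'' arXiv:2606.08124, 2026.
\bibitem{Spalek} R.~\v{S}palek, ``The multiplicative quantum adversary,''
\emph{Proc.\ IEEE Conf.\ Computational Complexity}, 2008.
\bibitem{Tropp} J.~A.~Tropp, ``User-friendly tail bounds for sums of random
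matrices,'' \emph{Found.\ Comput.\ Math.}, vol.~12, 2012.
\bibitem{WM} N.~Weinberger and N.~Merhav, ``Codeword or noise? Exact random
coding exponents for joint detection and decoding,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, 2014.
\bibitem{Winter} A.~Winter, ``\,`Extrinsic' and `intrinsic' data in quantum
measurements: asymptotic convex decomposition of positive operator valued
measures,'' \emph{Commun.\ Math.\ Phys.}, vol.~244, 2004.
\bibitem{Wyner} A.~D.~Wyner, ``The common information of two dependent random
variables,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~21, 1975.
\end{thebibliography}

\end{document}
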